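# A Sharp Threshold and a Limit Shape for Convex Barycentric Localization in Poisson Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms DILOC and DILAND localize a sensor by repeatedly averaging the estimates of nearby nodes whose convex hull contains it. We determine the radius that this requires. The sensors form a Poisson process of intensity $\lambda$ in the simplex spanned by $m+1$ anchors in $\mathbb R^m$, $m\ge2$, and each sensor may use only nodes within distance $r$. We let $r\to0$ with $\rho=\lambda r^{m+1}$ fixed, and prove that there is a critical value $\rho_c\in(0,\infty)$. With probability tending to one, (i) if $\rho<\rho_c$, no iteration of convex combinations that leaves the true locations fixed can localize a single sensor from every initial state; and (ii) if $\rho>\rho_c$, DILOC and DILAND, run on a suitable subnetwork, localize a positive fraction of the sensors. For all but countably many $\rho$, the localizable sensors asymptotically fill a deterministic region, which is the largest set satisfying a curvature inequality.

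## I. Introduction

Khan, Kar, and Moura [1], [2] reduced sensor localization to a linear distributed iteration. A set $\kappa$ of $m+1$ *anchors* know their locations, and a set $\Omega$ of *sensors*, lying in the convex hull $\mathcal C(\kappa)$, do not. A *node* is an anchor or a sensor. Each sensor $l$ chooses a *triangulation set* $\Theta_l$ of $m+1$ nodes with $l\in\mathcal C(\Theta_l)$, and averages their estimates with barycentric weights. This converges with exact distances (DILOC [1]) and with consistently estimated distances (DILAND [2]).

The purpose of the method is to localize a large network with few anchors and short links. Its convergence theorems assume that every sensor has a triangulation set. With short links, however, some sensors near the boundary have none. These sensors cannot serve in the triangulation sets of others, so the failure spreads. The question is how far it spreads.

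We answer this question for Poisson deployments in every dimension $m\ge2$. The relevant parameter is $\rho=\lambda r^{m+1}$, and not the mean degree, which is of order $\lambda r^m$. Below a critical value of $\rho$, the failure reaches every sensor. Above it, the failure stops, and outside a countable set of values of $\rho$ it stops at a deterministic shape. In particular, a network of $M$ sensors needs a mean degree of order $M^{1/(m+1)}$, which is $M^{1/4}$ in three-dimensional space.

Section II reviews earlier work. Section III states the model and the main result, Theorem 2. Section IV computes the shape in the plane, and Section V concludes. The appendices contain the proofs of the results in Section III.

## II. Prior Work

### A. DILOC and DILAND

We identify each node with its true location. DILOC is the iteration

$$\mathbf x_l(t+1)=\sum_{n\in\Theta_l}p_{ln}\mathbf x_n(t),\qquad l\in\Omega,$$

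where $p_{ln}$ are the barycentric coordinates of $l$ in $\Theta_l$ and the anchors keep their true states. DILAND computes the weights from running distance estimates and damps the update with a gain $\alpha(t)=a/(t+1)^\delta$, where $a>0$ and $0<\delta\le1$.

**Theorem 1** ([1], [2, Theorems 1 and 3]). *Suppose that the anchors span a nondegenerate simplex containing the sensors, that each sensor is interior to the hull of its triangulation set, and that each anchor is used by some sensor. Then DILOC converges to the true locations from every initial state. DILAND does so almost surely (a.s.), provided that the estimates of the distances within each set $\{l\}\cup\Theta_l$ converge a.s. to the true distances.*

### B. Triangulation in random deployments

For a planar Poisson deployment, [1, Section II-E] shows that a given sensor finds a triangulation set within distance $r$ with probability at least $(1-e^{-\lambda\pi r^2/4})^4$. This estimate concerns one sensor away from the boundary. It does not ask whether the chosen nodes can themselves be localized.

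Other methods can work with short links. For $M$ uniform points in a square, a radius of order $\sqrt{\log M/M}$ makes the network globally rigid [3]. Signed barycentric weights remove the convex hull requirement [4]. Our negative result concerns convex combinations only.

### C. Related models and methods

Deletion rules based on convex position appear in the loss of tension in lattices [5] and in force-balance percolation [6]. The closest limit theorem that we know is that of Calder and Smart [7] for convex hull peeling. Their rule is global and removes every point, and their theorem describes its speed. The rule here is local, and the problem is whether and where it stops. We borrow their use of the shear and scaling symmetries of the Poisson process.

The idea of defining an effective equation by classifying quadratic polynomials comes from stochastic homogenization [8]. We also use Lipschitz percolation [9], as in the pinning construction of [10], and a multiscale recursion of a kind standard in percolation (see [11] for interfaces). The two main external results are Bourgain's threshold theorem [12], [13] and the theorem on sums [14]. Both are stated where they are used.

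## III. Barycentric Localization with a Finite Radius

### A. Model

We make the following assumptions.

**(D1)** The anchors $a_0,\dots,a_m$ are the vertices of a fixed nondegenerate simplex $\Delta\subset\mathbb R^m$, $m\ge2$.

**(D2)** The sensors are $\Omega=\Pi\cap\Delta$, where $\Pi$ is a Poisson process of intensity $\lambda$ on $\mathbb R^m$.

**(D3)** A sensor may use the state of a node, anchor or sensor, only if their distance is less than $r$. As in [1], the mutual distances among these nodes are available to it.

**(D4)** The radius $r$ tends to $0$, with $\rho=\lambda r^{m+1}\in(0,\infty)$ fixed.

We write *w.h.p.* for "with probability tending to one." A point $z$ is *surrounded* by a set $X$ if

$$\text{for every unit vector } w \text{ there is } x\in X \text{ with } |x-z|<r \text{ and } w\cdot(x-z)>0. \tag{1}$$

The *core* $K$ is the largest set of sensors each of which is surrounded by $K\cup\kappa$. It is obtained by removing, one at a time, sensors that are not surrounded by the remaining nodes.

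A *convex scheme* is an iteration $\mathbf x_l(t+1)=\sum_n p_{ln}(t)\mathbf x_n(t)$ that obeys (D3), keeps the anchors fixed, and has prescribed weights satisfying

$$p_{ln}(t)\ge0,\qquad \sum_n p_{ln}(t)=1,\qquad \sum_n p_{ln}(t)\,(n-l)=0. \tag{2}$$

The last condition says that the true locations are a fixed point. The weights may vary in time, and they may involve $l$ itself and any number of neighbors.

**Proposition 1.** *Under (D1)–(D3), the following hold a.s.*

1. *If $K\neq\emptyset$, its sensors have triangulation sets in $K\cup\kappa$ that obey (D3), and Theorem 1 applies to this subnetwork.*
2. *There is an initial state from which, under every convex scheme, the error of every sensor outside $K$ stays bounded away from zero.*

Thus $K$ is exactly the set of sensors that convex schemes can localize. The proof is in Appendix A.

### B. Main result

Write $x=(x',x_m)\in\mathbb R^{m-1}\times\mathbb R$. For a symmetric $(m-1)\times(m-1)$ matrix $A$, put $Q_A(x')=\frac12x'^TAx'$. A set $Z$ *lies above* $A$ at $z\in Z$ if, in some orthonormal frame with origin $z$, all points of $Z$ near $z$ satisfy $x_m\ge Q_A(x')$. *Lying below* is defined with the reverse inequality.

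Appendix C constructs a closed, rotation-invariant set $\mathcal A$ of such matrices, which depends only on $m$ and does not contain $0$. Put $\mathcal A_\rho=\rho^{-1}\mathcal A$. A compact set $Z$ with $\kappa\subset Z\subset\Delta$ is *$\rho$-admissible* if

$$A\in\mathcal A_\rho\quad\text{whenever } Z \text{ lies above } A \text{ at a point of } Z\setminus\kappa. \tag{3}$$

There is a largest $\rho$-admissible set $S_\rho$, and it is nondecreasing in $\rho$ (Lemma 6). Define

$$\rho_c=\inf\{\rho:S_\rho\ne\kappa\},\qquad v(\rho)=\operatorname{vol}(S_\rho)/\operatorname{vol}(\Delta).$$

**Theorem 2.** *Assume (D1)–(D4). Then $0<\rho_c<\infty$, and the following hold.*

1. *If $\rho<\rho_c$, then $K=\emptyset$ w.h.p.*
2. *Every open set containing $S_\rho$ contains $K$ w.h.p.*
3. *If $\rho_0<\rho$, every compact subset of $S_{\rho_0}\setminus\kappa$ has a neighborhood in which, w.h.p., all sensors belong to $K$.*
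4. *We have $0<v(\rho)<1$ for $\rho>\rho_c$, and $v(\rho)\to1$ as $\rho\to\infty$. For every $\varepsilon>0$, w.h.p.*
$$v(\rho-)-\varepsilon\le |K|/|\Omega|\le v(\rho)+\varepsilon.$$
*In particular, $|K|/|\Omega|\to v(\rho)$ in probability for all but countably many $\rho$.*

### C. Discussion

The exponent has a simple heuristic explanation. A sensor on the boundary of the core needs a neighbor beyond its tangent plane, so the boundary must be concave in some direction. At curvature of order one, the region available for that neighbor has width $r$ and thickness $r^2$. It therefore contains about $\lambda r^{m+1}$ sensors.

For fixed $\rho$, a positive proportion of these regions are empty, so a union bound cannot locate the threshold. Moreover, deleting one sensor can start a long cascade, which obstructs a direct concentration argument. The proof instead establishes a zero–one dichotomy for paraboloids. Either a self-supporting set follows a given paraboloid with probability tending to zero (Lemma 3), or, after any increase of $\rho$, one does so w.h.p. (Lemma 5).

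The second alternative rests on one observation: a concave vertical shear preserves the Poisson law and can replace any bounded number of added sensors. To pass from paraboloids to the whole network, we use the projective maps that fix the anchors. They thicken an admissible set at an arbitrarily small cost in $\rho$.

## IV. The Planar Case

For $m=2$, the matrices are numbers. Lemmas 2 and 3 and the finiteness of $\rho_c$ give $\mathcal A=(-\infty,-1/\gamma]$ for an absolute constant $\gamma\in(0,\infty)$.

Let $\alpha_k$ be the angle of $\Delta$ at $a_k$, let $L_k$ be the length of the opposite side, and put $\theta_k(R)=\arcsin(L_k/2R)$. Let $R_c$ be the least $R\ge\max_k L_k/2$ such that $\theta_i(R)+\theta_j(R)\le\alpha_k$ whenever $\{i,j,k\}=\{0,1,2\}$.

**Corollary 1.** *For $m=2$ we have $\rho_c=R_c/\gamma$. For $\rho>\rho_c$, the set $S_\rho$ is bounded by the three inward circular arcs of radius $\gamma\rho$ that join the anchors, and $|K|/|\Omega|\to v(\rho)$ in probability.*

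*Proof.* Put $R=\gamma\rho$. Condition (3) forbids a disc of radius greater than $R$ from touching $Z$ from outside at a point other than an anchor. If $R\ge R_c$, the three arcs meet only at anchors, so the region they bound is admissible.

Conversely, let $Z$ be admissible. Take $R'>R$ that is either above $R_c$ or sufficiently close to it. Slide a disc of radius $R'$ toward a side, along its perpendicular bisector, until the disc meets the two endpoints. It meets no anchor earlier, so its interior misses $Z$.

For $R\ge R_c$, letting $R'\downarrow R$ identifies $S_\rho$. For $R<R_c$, take $R'<R_c$. Two of the discs then cover a punctured neighborhood of an anchor in $\Delta$, so $Z=\kappa$ by Lemma 6(b). Finally, $v$ is continuous on $(\rho_c,\infty)$. ∎

For an equilateral triangle of side $L$ we get $R_c=L$, and $v$ jumps from $0$ to $4-2\pi/\sqrt3\approx0.372$.

## V. Conclusions

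For Poisson deployments with $m+1$ anchors and a common radius, localization by convex schemes has a sharp threshold at $r=(\rho_c/\lambda)^{1/(m+1)}$ in every dimension $m\ge2$. The limiting region is characterized by (3). We have not computed $\mathcal A$ or treated $\rho=\rho_c$. For $m\ge3$, we have not determined whether $v$ jumps at $\rho_c$ or at larger values of $\rho$.

## Appendix A: The Core

We use two elementary facts.

**(F1)** If every point of a finite set $W$ is surrounded by $W\cup Y$, with $Y$ finite, then $W\subset\operatorname{int}\mathcal C(Y)$. Indeed, no point of $W$ maximizes a nonzero linear function on $W\cup Y$. In particular, $W=\emptyset$ if $|Y|\le m$.

Fix an order of removal, and call the set of sensors removed up to some step a *stage*.

**(F2)** If $V$ is a stage, $W\subset\Omega$, and every point of $W\cap V$ is surrounded by $W\cup\kappa$, then $W\cap V=\emptyset$. Otherwise the first point of $W$ to be removed was surrounded at the time of its removal.

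*Proof of Proposition 1.* Almost surely no $m+1$ nodes lie on a hyperplane. By Carathéodory's theorem, (1) then gives each sensor of $K$ a triangulation set in $K\cup\kappa$. Every anchor is used, by (F1). This proves part 1.

Let $l_1,l_2,\dots$ be the removed sensors, in order. When $l_i$ is removed, it lies outside the hull of its remaining neighbors. Hence some vector $w_i$ satisfies $w_i\cdot(n-l_i)\ge1$ for each remaining neighbor $n$.

Take the inner product of the last identity in (2) with $w_i$. It shows that the weight of $l_i$ on these neighbors is at most a constant times its weight on $l_1,\dots,l_{i-1}$. The latter weight is therefore at least $c(1-p)$, where $p=p_{l_il_i}(t)$ and $c\in(0,1)$ depends only on the deployment. For $i=1$ this forces $p=1$.

Start every sensor with error $1$ in the first coordinate. These errors stay nonnegative, and

$$e_{l_i}(t+1)\ge p\,e_{l_i}(t)+c(1-p)\min_{j<i}e_{l_j}(t).$$

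Induction on $t$ gives $e_{l_i}(t)\ge c^{\,i-1}$. ∎

## Appendix B: Filling a Simplex

Let $b_0,\dots,b_m$ be the barycentric coordinates of a simplex $\Delta$. The function $s=1-\max_kb_k$ is comparable to the distance to the nearest vertex. Define

$$\Delta^\varepsilon=\{x\in\Delta:b_k(x)\ge\varepsilon s(x)\text{ for all }k\}.$$

For small $\varepsilon$, this set contains a cone at each vertex.

Put $\beta=1/(4m+2)$. Since $\lambda r^{m(1+2\beta)}\ge\rho r^{-1/2}$, a union bound shows that the following event fails with probability smaller than any power of $r$.

**(G)** Every ball of radius $r^{1+2\beta}$ contained in $\Delta$ contains a sensor.

**Lemma 1.** *Let $\Delta$ be any nondegenerate simplex with vertex set $\kappa$, and let $\varepsilon>0$. There is $\rho_+$ such that, for each $\rho\ge\rho_+$, the following holds with probability $1-O(r^{m+2})$. Some set $W\subset\Pi\cap\operatorname{int}\Delta$ contains $\Pi\cap\Delta^\varepsilon$ and has all its points surrounded by $W\cup\kappa$.*

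By scaling, the conclusion holds at any fixed $\rho$ for every congruent copy of $\ell\Delta$ with $\ell\le\rho/\rho_+$.

*Proof.* It suffices to cover $\Delta^{4\varepsilon}$ for $\varepsilon<1/(20m+20)$. The constants $c,C$ below do not depend on $r$ or $\rho$.

*Step 1: a barrier.* On $\Delta\setminus\kappa$ define

$$g=1-\sum_kb_k^{1+\beta},\qquad u_k=b_k/g,\qquad \psi=\sum_k(2-u_k/\varepsilon)_+^4.$$

We have $\beta s\le g\le2s$, so $\psi=0$ on $\Delta^{4\varepsilon}\setminus\kappa$. Where $\psi\le2$, every $b_k$ is at least $\varepsilon g/2$. A ball of radius $cg$ about such a point therefore lies in $\Delta$, and on that ball

$$|D^i\psi|\le Cg^{-i},\qquad i=1,2,3. \tag{4}$$

We claim that wherever $\frac12\le\psi\le2$,

$$|\nabla\psi|\ge c/g,\qquad D^2\psi(v,v)\le-cg^{\beta-2}\ \text{ for some unit } v\perp\nabla\psi. \tag{5}$$

Call $k$ *active* if $u_k<2\varepsilon$. Let $e$ be the vector from the given point to the centroid. Then $|\partial_eg|\le4$, so each active $k$ satisfies

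$$g\,\partial_eu_k=\partial_eb_k-u_k\partial_eg\ge\tfrac1{m+1}-10\varepsilon\ge c.$$

This gives the first bound.

At least two of the $b_k$ are at least $s/m$, so at most $m-1$ indices are active. Choose a unit vector $v$ with $\partial_vu_k=0$ for all active $k$. Differentiating $b_k=u_kg$ twice gives $D^2u_k(v,v)=-u_kD^2g(v,v)/g$ for these $k$. All coordinates but the largest are at most $s$, so

$$-D^2g(v,v)=\beta(1+\beta)\sum_kb_k^{\beta-1}(\partial_vb_k)^2\ge cg^{\beta-1}.$$

Since $\psi$ decreases in each $u_k$, the second bound follows.

*Step 2: layers.* Fix a small constant $\sigma$, and then a much smaller constant $\eta$. Put

$$\omega=\eta^3r^2(g+r)^{3\beta-2},\qquad H=(\psi-1)/\omega,\qquad J=\lceil\log(1/r)\rceil.$$

Note that

$$J\omega\le Jr^{3\beta}\,\frac{r}{g+r}. \tag{6}$$

Tile space by cubes of side $\sigma r$, and let $Q^*$ be the union of a cube $Q$ and its adjacent cubes. Call $Q$ *relevant* if it contains a point $z\in\Delta$ with $\operatorname{dist}(z,\kappa)\ge r/4$ and $|\psi(z)-1|\le\eta r/g(z)$.

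For such a point $z$, let $n=\nabla\psi(z)/|\nabla\psi(z)|$. By (4) and (5), the function $g$ is comparable to $g(z)$ on $Q^*$, and there

$$\partial_n\psi\asymp1/g,\qquad \partial_nH\asymp1/(g\omega). \tag{7}$$

Consequently, for $j\ge0$, the layer $Y(Q,j)=Q^*\cap\{j-2<H\le j-1\}$ has volume at most $Cr^{m+1}/g$.

Call the site $(Q,j)$ *closed* if $Q$ is relevant and some open half-space cuts from $Y(Q,j)$ a set that contains no sensor and has volume at least $c_0r^{m+1}g^{-1/2}$. Here $g$ is evaluated at the center of $Q$, and $c_0$ is the constant obtained in Step 4. All other sites are *open*. For relevant $Q$ and large $\rho$,

$$\mathbb P[(Q,j)\text{ is closed}]\le C(1+\rho/g)^{m+1}\exp(-c\rho g^{-1/2}). \tag{8}$$

This is the symmetrization bound of [15]. An empty set with Poisson mean at least $\mu\ge8$ receives at least $\mu/2$ points of an independent copy of $\Pi$ with probability at least $\frac12$. Given the $N$ points of both processes in the layer, half-spaces cut out at most $(N+1)^{m+1}$ subsets. Each subset of size at least $\mu/2$ belongs entirely to the copy with probability at most $2^{-\mu/2}$.

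Since $g\le1$, the right side of (8) is below any prescribed $\delta>0$, uniformly over sites, when $\rho$ is large.

*Step 3: a Lipschitz choice of layers.* We follow [9], using the cubes that meet $\Delta$. A path may step from a closed site $(Q,j)$ up to $(Q,j+1)$. From any site $(Q,j)$ with $j\ge1$, it may step down to $(Q',j-1)$, where $Q'$ is adjacent to $Q$. Let $F(Q)$ be the highest level above $Q$ that can be reached from level $0$.

A self-avoiding path from level $0$ to level $J$ with $U$ upward steps has $2U-J$ steps. It visits $U$ closed sites, of which at least $3^{-m}U$ have disjoint layers. Hence level $J$ is reached with probability at most

$$Cr^{-m}\sum_{U\ge J}\big(9^m\delta^{3^{-m}}\big)^U,$$

which is $O(r^{m+2})$ for small $\delta$. Otherwise $0\le F<J$, every site $(Q,F(Q))$ is open, and $F(Q')\ge F(Q)-1$ for adjacent cubes.

Let $W$ consist of the sensors $z$ with $H(z)\le F(Q)$, where $Q$ is the cube containing $z$. It contains every sensor with $\psi\le1$.

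*Step 4: every $z\in W$ is surrounded.* Assume (G), and fix a unit vector $w$.

*Case (a): $|z-a|<r/4$ for a vertex $a$, say $a=a_0$.* Along the ray from $a$ through $z$, we have $b_k=se_k$ for $k\ge1$, with constants $e_k$ summing to one. Thus

$$\frac gs=\frac{1-(1-s)^{1+\beta}}s-s^\beta\sum_{k\ge1}e_k^{1+\beta},$$

and the first term decreases in $s$. Let $y$ be the point of the ray at distance $r/2$ from $a$. Then $u_k(y)\ge u_k(z)+cr^\beta$ for $k\ge1$, while the index $0$ is inactive. By (6),

$$\psi(y)\le(1-cr^\beta)\psi(z)\le1-cr^\beta/2.$$

By (4), $\psi\le1$ on $B(y,cr^{1+\beta})$. If $w\cdot(a-z)>0$, the vertex $a$ satisfies (1). Otherwise $w\cdot(y-z)\ge0$, and (G) supplies a suitable sensor in one half of that ball.

*Case (b): $\operatorname{dist}(z,\kappa)\ge r/4$ and $\psi(z)<1-\eta r/g(z)$.* Then $\psi\le1$ on $B(z,c\eta r)$, and (G) applies.

*Case (c): all other points.* By (6), the cube $Q$ containing $z$ is relevant. Put $j=F(Q)$ and $g=g(z)$, and let $n$ be as in Step 2.

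Suppose first that $w\cdot n<0$, and put $e=(w-n)/|w-n|$. On the ball $B(z+\sigma re/2,\sigma r/4)$ we have $w\cdot(x-z)>0$ and $n\cdot(x-z)\le-\sigma r/10$. By (4) and (5), $\psi\le1$ there, so (G) applies.

Now suppose that $w\cdot n\ge0$. Take $v$ from (5), with its sign chosen so that $w\cdot v\ge0$, and put $t=\eta rg^\beta$. Consider the points

$$x_u=z+tv+u,\qquad u\perp n,\quad |u|\le\eta tg^\beta,\quad w\cdot u\ge0.$$

Since $g\ge cr$, Taylor's formula gives

$$\psi(x_u)\le\psi(z)-(c-C\eta)t^2g^{\beta-2}\le\psi(z)-4\omega(z).$$

Also $\omega(x_u)/\omega(z)=1+O(r^\beta)$ and $j<J$. Hence $H(x_u)\le j-2$.

At the point $x_u+\sigma rn/2$ we have $\psi\ge1+c\sigma r/g$, so $H>J$. By (7), the segment between these two points crosses $Y(Q,j)$ in length at least $cg\omega$. All these segments lie in $\{w\cdot(x-z)\ge0\}$. This half-space therefore cuts from $Y(Q,j)$ a volume of at least

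$$c\,(\eta^2rg^{2\beta})^{m-1}g\omega\ \asymp\ r^{m+1}g^{(2m+1)\beta-1}=r^{m+1}g^{-1/2}.$$

This fixes $c_0$. The site $(Q,j)$ is open, so some sensor $x\in Y(Q,j)$ has $w\cdot(x-z)>0$. It is within distance $r$ of $z$. It belongs to $W$ because $H(x)\le F(Q)-1$. ∎

## Appendix C: A Dichotomy for Paraboloids

In this appendix, distance is measured horizontally. For $q\in\mathbb R^{m-1}$, put $\Lambda_q(x)=x_m-q\cdot x'$. A point $z$ is *held* by $X$ at range $h$ if

$$\text{for every } q \text{ there is } x\in X \text{ with } |x'-z'|<h \text{ and } \Lambda_q(x)<\Lambda_q(z). \tag{9}$$

It is *$L$-held* if this is required only for $|q|\le L$. A surrounded point is held at range $r$.

An *$(A,\varepsilon)$-cap* is a finite set $X$ such that:

- $X\subset\{x_m>Q_A(x')-\varepsilon\}$;
- $X$ meets the open ball $B(0,\varepsilon)$;
- every point of $X$ in $D_1$ is held by $X$, where $D_R=\{|x'|\le R,\ x_m\le R\}$.

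An *$(A,\varepsilon,L)$-cap* is defined in the same way, with $L$-held points. Let $P_h(A,\varepsilon)$ be the probability that a Poisson process of intensity $\rho h^{-(m+1)}$ contains an $(A,\varepsilon)$-cap at range $h$. Define

$$\mathcal A_\rho=\Big\{A:\ \liminf_{h\to0}P_h(A,\varepsilon)>0\ \text{ for every }\varepsilon>0\Big\},\qquad \mathcal A=\mathcal A_1.$$

The *parabolic dilation* $(x',x_m)\mapsto(\ell x',\ell^2x_m)$ preserves $A$ and $\rho$. It multiplies ranges and slopes by $\ell$.

**Lemma 2.** *The set $\mathcal A_\rho$ is closed, rotation-invariant, and nondecreasing in $\rho$. If $A\in\mathcal A_\rho$ and $A'\le A$, then $A'\in\mathcal A_\rho$. For $t>0$ and invertible $B$,*

$$A\in\mathcal A_\rho\ \Longrightarrow\ tB^{-T}AB^{-1}\in\mathcal A_{\rho'},\qquad \rho'=\frac{\rho\,\|B\|^{m+1}}{t\,|\det B|}. \tag{10}$$

*In particular, $\mathcal A_\rho=\rho^{-1}\mathcal A$.*

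*Proof.* The monotonicity statements are immediate. Points with $|x'|\ge2$ can be dropped from a cap. A small change in $A$ is then absorbed by $\varepsilon$, which proves closedness.

The map $(x',x_m)\mapsto(Bx',tx_m)$ preserves (9), with new range $\|B\|h$, and divides the intensity by $t|\det B|$. After a fixed parabolic dilation, the image of $D_1$ contains $D_1$, and the tolerance $\varepsilon$ has changed by a bounded factor. This proves (10), which includes rotation invariance. ∎

**Lemma 3.** *If $A\notin\mathcal A_\rho$, then $\lim_{h\to0}P_h(A,\varepsilon)=0$ for some $\varepsilon>0$. Moreover, $0\notin\mathcal A_\rho$.*

*Proof.* Fix $A$ and $\theta>0$, and put $M_0=\|A\|+2\theta$. For a large constant $N$ and a length $a\ge h$, define

$$n_j=N^{(3/2)^j},\qquad \ell_j=n_ja,\qquad \theta_0=2\theta,\qquad \theta_{j+1}=\theta_j-40M_0\ell_j/\ell_{j+1},$$

and let $A_j=A-\theta_jI$. For large $N$, every $\theta_j$ is at least $\theta$.

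For a Poisson point $z$ and a slope $q$, write

$$G_j(x')=z_m+q\cdot(x'-z')+Q_{A_j}(x'-z').$$

Call $(z,q)$ a *$j$-contact* if some finite set $X\ni z$ of Poisson points has the following property. Every $x\in X$ with $|x'-z'|<\ell_j$ satisfies $x_m\ge G_j(x')$, and is held by $X$ if $x_m\le G_j(x')+\ell_j^2$.

A *cell* is a set of pairs $(z,q)$ of the form

$$|z'-y'|\le a,\qquad |q-q_0|\le a,\qquad |\Lambda_{q_0}(z-y)|\le a^2.$$

By translation and shear invariance, the probability $\pi_j$ that a cell contains a $j$-contact is the same for all cells.

*Step 1: one contact produces two.* Let $(z,q)$ be a $(j+1)$-contact, and write $\ell=\ell_{j+1}$. It is also a $j$-contact, since $G_j\le G_{j+1}$.

Let $\chi(t)=t^2/2$ for $t\le10\ell_j$, continued linearly as a $C^1$ function. Put

$$f(x')=G_j(x')+M_0\,\chi(|x'-z'|).$$

Let $y$ minimize $x_m-f(x')$ over the points of $X$ with $|x'-z'|<\ell$. The minimum is at most $0$. With $t=|y'-z'|$, the inequality $y_m\ge G_{j+1}(y')$ gives

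$$\tfrac12(\theta_j-\theta_{j+1})t^2\le10M_0\ell_jt,$$

so $t\le\ell/2$.

For large $N$ we have $f+\ell_j^2\le G_{j+1}+\ell^2$ on $\{|x'-z'|<\ell\}$. In particular, $y$ is held. The function $f$ is convex on $\{|x'-z'|\le10\ell_j\}$. If $t\le9\ell_j$, then (9) with slope $\nabla f(y')$ would contradict the minimality of $y$. Hence $t>9\ell_j$.

Since $f-Q_{A_j}$ is convex,

$$y_m+\nabla f(y')\cdot(x'-y')+Q_{A_j}(x'-y')\le f(x')+y_m-f(y').$$

The right side is at most $f(x')$. It is also at most $x_m$ when $x\in X$ and $|x'-y'|<\ell_j$. Thus $(y,\nabla f(y'))$ is a second $j$-contact.

*Step 2: the recursion.* Suppose that $(z,q)$ lies in the cell centered at $(0,0)$. Then $|y'|\le\ell$, $|y_m|\le C\ell^2$, and $|\nabla f(y')|\le C\ell$. The second contact therefore lies in one of $Cn_{j+1}^{2m}$ fixed cells.

Whether a cell contains a $j$-contact depends only on the points in a vertical cylinder of radius $\ell_j+2a$. Since $t>9\ell_j$, the two cylinders are disjoint. Independence gives

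$$\pi_{j+1}\le Cn_{j+1}^{2m}\,\pi_j^2.$$

Put $\alpha=6m+3$. For large $N$, induction shows that

$$\pi_0\le N^{-\alpha}\ \Longrightarrow\ \pi_j\le n_j^{-\alpha}\ \text{ for all } j. \tag{11}$$

*Step 3: from contacts to caps.* Suppose that $a/h$ is constant and that $\pi_0\le N^{-\alpha}$. Let $J$ be the last index with $\ell_J\le\delta$, where $\delta$ is a small constant. Then $n_J\ge ch^{-2/3}$.

In an $(A,\varepsilon)$-cap, a minimizer $z$ of $x_m-Q_{A-\theta I}(x')$ lies within $O(\sqrt\varepsilon)$ of the origin. For small $\varepsilon$ and $\delta$, the pair $(z,(A-\theta I)z')$ is a $J$-contact. A union bound over cells gives

$$P_h(A,\varepsilon)\le Ch^{-2m}n_J^{-\alpha}\to0.$$

*Step 4: the initial scale.* Let $A\notin\mathcal A_\rho$. By closedness, choose $\theta$ so that $A_0\notin\mathcal A_\rho$. Then $\liminf_hP_h(A_0,\varepsilon_0)=0$ for some $\varepsilon_0$.

Take a $0$-contact in the cell centered at $(0,0)$. Apply the parabolic dilation by $1/(c\ell_0)$, with $c=c(A_0)$ small, and drop the points with $|x'|\ge2$. The result is an $(A_0,C/N)$-cap at range $h/(c\ell_0)$.

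Choose $N$ large enough for Steps 1 and 2 and for $C/N\le\varepsilon_0$. Next choose $h_0\le1/N$ with $P_{h_0}(A_0,\varepsilon_0)\le N^{-\alpha}$. With $a=h/(cNh_0)$, the hypothesis of (11) holds. This proves the first assertion.

For the second, take $A=0$, $\theta=1$, and $a=h$. A cell contains a contact only if a region of volume $Ch^{m+1}$ contains a Poisson point. Hence $\pi_0\le C\rho$, and Step 3 shows that $0\notin\mathcal A_\rho$ for small $\rho$. Since $\mathcal A_\rho=\rho^{-1}\mathcal A$, the same holds for all $\rho$. ∎

For the other half of the dichotomy, we use the following known result. Let $\mu_p$ denote the product Bernoulli measure on $\{0,1\}^n$.

**Lemma 4** (Bourgain [12, Appendix]; see also [13]). *For all $\delta,C>0$ there are $k,\tau,p_0>0$, independent of $n$, with the following property. Suppose that $E\subset\{0,1\}^n$ is increasing, $p\le p_0$, $\delta\le\mu_p(E)\le1-\delta$, and $p\,\frac{d}{dp}\mu_p(E)\le C$. Then conditioning some set of at most $k$ coordinates to equal $1$ raises the probability of $E$ by at least $\tau$.*

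**Lemma 5.** *Let $A\in\mathcal A_\rho$, $\rho'>\rho$, and $\varepsilon,L>0$. A Poisson process of intensity $\rho'h^{-(m+1)}$ contains an $(A,\varepsilon,L)$-cap at range $h$ with probability tending to one as $h\to0$.*

*Proof.* We may assume $\varepsilon<1$. Choose $\theta\in(0,1)$ with $(1+\theta)^{m+2}\rho\le\rho'$. For $u\in[0,\theta]$, let $E_u$ be the event that there is a cap for $A$ with tolerance $(1+u)\varepsilon/2$, slope bound $(2-u)L$, and range $(1+u)h$, where $D_{2-u}$ replaces $D_1$.

For small $h$, points with $|x'|\ge3$ or $x_m\ge3$ can be dropped from such a cap. The events therefore depend on a fixed bounded region. They increase with $u$ and with the configuration. A cap with a finite slope bound remains a cap when its points are moved slightly.

Let $\Pi_t$ have intensity $t\rho h^{-(m+1)}$, where $1\le t\le1+\theta$, and put $F(u,t)=\mathbb P[\Pi_t\in E_u]$. By hypothesis and parabolic dilation, $\liminf_hF(0,1)>0$. It suffices to prove that $F(\theta,1+\theta)\to1$.

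*Step 1: removing added points.* We claim that for fixed $u<u'$ and $k$,

$$\mathbb P[\Pi_t\cup T\in E_u]\le F(u',t)+o(1), \tag{12}$$

uniformly in $t$ and in deterministic sets $T$ of at most $k$ points of the bounded region.

Put $\sigma=h^{1/(2m)}$ and $\eta=(u'-u)/2$, and define

$$\Phi(x)=\Big(x',\ x_m-\sigma\sum_{y\in T}|x'-y'|\Big).$$

This map preserves volume, so $\Phi(\Pi_t)$ has the same law as $\Pi_t$. The vertical shift is a concave function of $x'$. Hence, for every $z$, there is a vector $g_z$ with $|g_z|\le k\sigma$ such that, for all $x$ and $q$,

$$\Lambda_q(\Phi x)-\Lambda_q(\Phi z)\le\Lambda_{q-g_z}(x)-\Lambda_{q-g_z}(z)-\sigma|x'-z'|\,\mathbf 1_{\{z\in T\}}. \tag{13}$$

For each $y\in T$, there is a deterministic ball of radius $c\sigma h$, within distance $\sigma h$ of $\Phi y$, whose points $\tilde y$ satisfy

$$0<\Lambda_q(\Phi y)-\Lambda_q(\tilde y)<\sigma\eta h\qquad\text{for all }|q|\le2L. \tag{14}$$

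The expected number of Poisson points in this ball is of order $\sigma^m/h\to\infty$. With probability $1-o(1)$, we may therefore choose such a point $\tilde y\in\Phi(\Pi_t)$ for every $y\in T$.

Let $X\subset\Pi_t\cup T$ be a cap for $E_u$. Put $\tilde x=\Phi x$ for $x\in X\setminus T$, and let $\tilde X=\{\tilde x:x\in X\}\subset\Phi(\Pi_t)$. Each point has moved by $o(1)$ vertically and by $o(h)$ horizontally. To show that $\tilde X$ is a cap for $E_{u'}$, it remains to check (9). Fix $\tilde z\in D_{2-u'}$ and $|q|\le(2-u')L$. For small $h$, we have $|q-g_z|\le(2-u)L$.

If $z\notin T$, apply (9) in $X$ with slope $q-g_z$, obtaining a point $x$. By (13) and (14), $\Lambda_q(\tilde x)<\Lambda_q(\tilde z)$.

If $z\in T$, apply (9) repeatedly with the same slope $q-g_z$, starting from $z$. Stop on reaching horizontal distance at least $\eta h$ from $z$. Until then, the points have height at most $z_m+O(h)$, so they remain in $D_{2-u}$. The procedure ends because $X$ is finite and $\Lambda_{q-g_z}$ strictly decreases. Its last point $x$ satisfies $\eta h\le|x'-z'|<(1+u+\eta)h$. By (13) and (14),

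$$\Lambda_q(\tilde x)\le\Lambda_q(\Phi x)<\Lambda_q(\Phi z)-\sigma\eta h<\Lambda_q(\tilde z).$$

In both cases, the horizontal distance between $\tilde x$ and $\tilde z$ is less than $(1+u')h$. This proves (12).

*Step 2: applying Lemma 4.* Suppose that $F(0,1)\ge2\delta$ and $F(\theta,1+\theta)\le1-2\delta$ along a sequence $h\to0$, for some $\delta>0$.

Fix $h$ and $u$, and partition the bounded region into tiny equal cubes. Let $E_u^\#$ consist of the occupancy patterns for which every configuration with a point in each occupied cube belongs to $E_u$. This is an increasing event. Caps persist under small movements, so its probability $F^\#(u,t)$ tends to $F(u,t)$ from below as the mesh tends to zero.

We have $\partial_tF^\#\le2/\theta$ on at least half of $[1,1+\theta]$. For these $t$ and a fine mesh, Lemma 4 applies with $C=8/\theta$. It yields a set $T$ of at most $k$ cube centers with

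$$\mathbb P[\Pi_t\cup T\in E_u]\ge F^\#(u,t)+\tau,$$

where $k$ and $\tau$ depend only on $\delta$ and $\theta$.

Use (12) for these $t$, and use $F(u',t)\ge F^\#(u,t)$ for the others. Integrating and letting the mesh tend to zero gives

$$\int_1^{1+\theta}F(u',t)\,dt\ge\int_1^{1+\theta}F(u,t)\,dt+\frac{\theta\tau}2-o(1)$$

for any fixed $u<u'$. Summing over a partition of $[0,\theta]$ into more than $2/\tau$ intervals contradicts $0\le F\le1$. ∎

## Appendix D: Proof of Theorem 2

For $p\ne0$ and a symmetric $m\times m$ matrix $H$, put $A(p,H)=-H|_{p^\perp}/|p|$. This matrix is defined up to rotation. If

$$p\cdot(x-z)+\tfrac12(x-z)^TH(x-z)\ge o(|x-z|^2)\qquad\text{for }x\in Z, \tag{15}$$

then at $z$ the set $Z$ lies above every $A<A(p,H)$. With the vertical direction reversed, it lies below every $A>-A(p,H)$.

Since $\mathcal A_\rho$ is closed, (3) is equivalent to the following condition. Whenever a $C^2$ function $\varphi$ has a local minimum on $Z$ at a point $z\notin\kappa$ with $\nabla\varphi(z)\ne0$,

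$$A\big(\nabla\varphi(z),D^2\varphi(z)\big)\in\mathcal A_\rho. \tag{16}$$

**Lemma 6.**

*(a) There is a largest $\rho$-admissible set $S_\rho$. It is nondecreasing in $\rho$, and $S_\rho\subset\Delta^c$ for some $c=c(\rho)>0$.*

*(b) An admissible set $Z\ne\kappa$ accumulates at every anchor.*

*(c) $S_\rho=\kappa$ for small $\rho$.*

*Proof.* (a) The set $\kappa$ is admissible. Let $S_\rho$ be the closure of the union of all admissible sets, and suppose that $\varphi$ has a local minimum on $S_\rho$ at $z\notin\kappa$. Adding $|x-z|^4$ makes the minimum strict. Admissible sets that approach $z$ then have local minimizers that tend to $z$, and (16) passes to the limit. So $S_\rho$ is admissible. Monotonicity follows from Lemma 2.

By Lemmas 2 and 3, $\mathcal A_\rho$ misses a neighborhood of $0$. For small $c$, the function $b_k-c(1-\sum_ib_i^2)$ therefore attains its minimum on $S_\rho$ at an anchor, where it is nonnegative. Since $1-\sum_ib_i^2\ge s$, we get $S_\rho\subset\Delta^c$. In particular, $S_\rho\setminus\kappa\subset\operatorname{int}\Delta$.

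(b) Since $0\notin\mathcal A_\rho$, the function $b_0$ has local extrema on $Z$ only at anchors. If $a_0$ is isolated, maximizing $b_0$ on $Z\setminus\{a_0\}$ shows that $b_0=0$ there. Hence $Z=\kappa$ by (a).

(c) If $Z$ misses $\{b_0=\frac12\}$, the argument in (b), applied on each side of this hyperplane, gives $Z=\kappa$. Otherwise $\varphi=8(b_0-\frac12)^2+b_1$ attains its minimum on $Z$ away from the anchors. Its gradient never vanishes. By (16), $\rho^{-1}\mathcal A$ contains a matrix of norm at most $C(\Delta)$, which is impossible for small $\rho$. ∎

The nonempty compact subsets of $\Delta$ form a compact space in the Hausdorff metric. In the next lemma, a *limit* means a subsequential limit in law in this space.

**Lemma 7.**

*(a) Every limit $Z$ of $K\cup\kappa$ is a.s. $\rho$-admissible.*

*(b) Let $\rho_1<\rho$, let $V$ be a random stage, and let $V_\infty$ be a limit of $V\cup\partial\Delta$. Almost surely, at no point of $\operatorname{int}\Delta$ does $V_\infty$ lie below a matrix in the interior of $\mathcal A_{\rho_1}$.*

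*Proof.* In each part we describe open conditions on compact sets whose probabilities tend to zero. By the portmanteau theorem, each has probability zero in the limit. Any violation of the lemma implies one of these conditions, with a rational matrix, rational parameters, and a frame from a fixed countable dense family. A countable union then finishes the proof.

(a) Take $A\notin\mathcal A_\rho$, and take $\varepsilon$ from Lemma 3. Fix a small $\ell$ and a frame whose origin is at distance more than $3\ell$ from the anchors. The condition is

$$Z\cap\overline B(0,2\ell)\subset\{x_m>Q_A(x')-\varepsilon\ell^2\},\qquad Z\cap B(0,\varepsilon\ell^2)\ne\emptyset.$$

Suppose that $K\cup\kappa$ satisfies it. The points of $K\cap B(0,2\ell)$ with $|x'|\le\ell$ and $x_m\le\ell^2$ lie in $B(0,3\ell/2)$, so they are surrounded by $K\cap B(0,2\ell)$. After parabolic dilation by $1/\ell$, this set is an $(A,\varepsilon)$-cap at range $r/\ell$. By Lemma 3, the probability of this tends to zero.

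(b) Take $A\in\mathcal A_{\rho_1}$ and $\theta,\delta>0$. We find $\varepsilon>0$ such that, in any fixed frame with $\overline B(0,\delta)\subset\operatorname{int}\Delta$, w.h.p. no stage satisfies

$$V\cap\overline B(0,\delta)\subset\{x_m<Q_A(x')-\theta|x'|^2+\varepsilon\},\qquad V\cap B(0,\varepsilon)\ne\emptyset. \tag{17}$$

Choose $\rho_2\in(\rho_1,\rho)$, and put $r'=(\rho_2/\rho)^{1/(m+1)}r$. Choose a constant $\zeta>0$ with $r'\sqrt{1+\zeta^2}<r$, and let $\Gamma=\{x_m>\zeta|x'|/2\}$.

Let $\Sigma$ be a simplex with apex $0$ whose opposite face lies in $\{x_m=1\}$ and contains the disc $|x'|\le4/\zeta$ of that hyperplane. Then $\Gamma\cap\{x_m\le\frac12\}\subset\Sigma^c$ for some $c>0$.

Take $\ell$ small. The expected number of sensors is $O(r^{-(m+1)})$, so Lemma 1 and the Mecke formula give the following w.h.p. For every sensor $y$, there is a set $W_y\subset\Pi\cap(y+\ell\Sigma)$ whose points are surrounded by $W_y$ together with the vertices of $y+\ell\Sigma$. It contains every Poisson point of $y+\Gamma$ at height at most $\ell/2$ above $y$.

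Choose $\mu\in(0,\frac14)$ so that $|x'|^2\le3\mu/\theta$ implies $|x'|\le1$ and $|Q_A(x')|\le\frac14$. Then take $\varepsilon$ much smaller than $\mu\ell^2$. Apply Lemma 5 with parameters $\rho_1<\rho_2$, dilate parabolically by $\ell$, and translate down by $\mu\ell^2$. This shows that w.h.p. there is a set $X$ of sensors such that:

- its points satisfy $|x'|<3\ell$, $|x_m|\le C\ell^2$, and $x_m>Q_A(x')-\mu\ell^2-\varepsilon$;
- some $y_0\in X$ is within distance $\varepsilon$ of $(0,-\mu\ell^2)$;
- its points with $|x'|\le\ell$ and $x_m\le\frac34\ell^2$ are $\zeta$-held by $X$ at range $r'$.

Put $W=X\cup\bigcup_{y\in X}W_y$, which lies in $B(0,\delta)$. Assume (G) and (17). Since $B(0,\varepsilon)\subset y_0+\Gamma$, the stage $V$ meets $W$. We contradict (F2) by showing that every $z\in W\cap V$ is surrounded by $W$.

Suppose that $z\in W_y$ for some $y\in X$. By (17), $z$ has height $O(\ell^2)$, whereas the vertices of $y+\ell\Sigma$ other than $y$ have height $\ell-O(\ell^2)$. Those vertices are out of range, so $z$ is surrounded by $W_y\cup\{y\}$.

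Otherwise $z\in X$, and $z$ lies in no cone $y+\Gamma$ with $y\in X$. By (17), $\theta|z'|^2\le3\mu\ell^2$. The choice of $\mu$ and (17) then show that $z$ is $\zeta$-held. Fix a unit vector $w=(w',w_m)$.

If $w_m<0$ and $|w'|\le\zeta|w_m|$, apply (9) with $q=w'/|w_m|$. It gives $x\in X$ with $w\cdot(x-z)>0$, $|x'-z'|<r'$, and $x_m-z_m<\zeta r'$. Since $z\notin x+\Gamma$, we also have $z_m-x_m\le\zeta r'$. Hence $|x-z|<r$.

For every other $w$, the set $\Gamma\cap B(0,r)\cap\{w\cdot x>0\}$ contains a ball of radius $c(\zeta)r$. By (G), its translate by $z$ contains a sensor, and that sensor belongs to $W_z$. Thus $z$ is surrounded. ∎

We also need the theorem on sums [14, Theorem 3.2], applied to the zero function on two compact sets $Y_1,Y_2$. Suppose that a $C^2$ function $\Psi$ has a local minimum on $Y_1\times Y_2$ at $(y_1,y_2)$. The theorem states that for every $\epsilon>0$ there are symmetric matrices $H_1,H_2$ with

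$$\operatorname{diag}(H_1,H_2)\le D^2\Psi+\epsilon\,(D^2\Psi)^2, \tag{18}$$

such that each pair $(D_{y_i}\Psi,H_i)$ is a limit of pairs satisfying (15) for $Y_i$ at points tending to $y_i$.

*Proof of Theorem 2.* Part 2 follows from Lemma 7(a) and the maximality of $S_\rho$.

If $\rho<\rho_c$, part 2 confines $K$ w.h.p. to small, well-separated neighborhoods of the anchors. Each piece of $K$ is then surrounded by itself and one anchor, so it is empty by (F1). This proves part 1.

For part 3, put $Z=S_{\rho_0}$ and fix $z_*\in Z\setminus\kappa$. By compactness, it suffices to find a neighborhood of $z_*$ in which w.h.p. no sensor is removed. Fix $\rho_0<\rho_1<\rho_2<\rho$.

*Step 1: projective images.* Let $P$ be a projective map close to the identity. It maps lines to lines, so $D^2P(\xi,\xi)$ is parallel to $DP\,\xi$. For $\xi\perp\nabla(\varphi\circ P)$, it follows that

$$D^2(\varphi\circ P)(\xi,\xi)=D^2\varphi(DP\,\xi,DP\,\xi).$$

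By (10), if $P$ is close enough to the identity, then $P(Z)$ satisfies (16) with $\rho_1$ in place of $\rho$, at all points outside $P(\kappa)$.

For $t\in\mathbb R^{m+1}$, let $P_t$ be the projective map $b_k\mapsto e^{t_k}b_k/\sum_ie^{t_i}b_i$. It fixes every anchor. For a small $\theta$, put $Z_1=\bigcup_{|t|\le\theta}P_t(Z)$. Since $Z\subset\Delta^c$, there is $c_1>0$ such that

$$B\big(z,\ c_1\operatorname{dist}(z,\kappa)\big)\subset Z_1\qquad\text{for all }z\in Z\setminus\kappa. \tag{19}$$

*Step 2: attaching the anchors.* By Lemma 6(b), we may choose $z_k\in Z\setminus\kappa$ at an arbitrarily small distance $d_k$ from $a_k$. Let $\Sigma_k$ be a simplex with apex $a_k$ whose opposite face has centroid $z_k$ and lies in $B(z_k,c_1d_k/4)$. We take all the $\Sigma_k$ similar to one fixed simplex.

For small $d_k$, Lemma 1 applies to $\Sigma_k$ with $\varepsilon=1/(2m)$. It gives, w.h.p., a set $W_k$ that contains all sensors of $\Sigma_k^\varepsilon$ and is surrounded by itself and the vertices of $\Sigma_k$.

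For a small $\sigma>0$, put $a_k'=a_k+\sigma(z_k-a_k)$. This point has an open neighborhood $U_k\subset\Sigma_k^\varepsilon$. Let $Z_2$ be the image of $Z_1$ under the affine map that sends each $a_k$ to $a_k'$. By Step 1 and (19), for small $\sigma$:

- $Z_2$ is a compact subset of $\operatorname{int}\Delta$;
- $Z_2$ contains a neighborhood of $z_*$ and each ball $B(z_k,c_1d_k/2)$;
- $Z_2$ satisfies (16) with $\rho_1$ at every point other than the $a_k'$.

The last property holds because a local minimum on a union of sets is a local minimum on any member containing that point.

*Step 3: stopping the removal.* Put $f(z)=\eta(1+|z|^2)$ and

$$\mathcal T=\bigcup_{z\in Z_2}\overline B(z,f(z)).$$

Take $\eta>0$ small enough that $\mathcal T\subset\operatorname{int}\Delta$ and $\overline B(a_k',f(a_k'))\subset U_k$ for all $k$. Let $V$ be the stage that ends with the first removal in $\mathcal T$, or the final stage if there is no such removal. Suppose, for a contradiction, that $V$ meets $\mathcal T$ with probability bounded away from zero along a sequence $r\to0$.

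Under (G), a sensor is surrounded as long as its $r$-ball lies in $\Delta$ and contains no removed sensor. Hence every point of $V$ is within distance $r$ of the complement of $\mathcal T$. In particular, $V$ stays at distance more than $r$ from the vertices of $\Sigma_k$ other than $a_k$. By (F2), $V$ misses $W_k$, and therefore misses $U_k$.

A limit $V_\infty$ of $V\cup\partial\Delta$ thus a.s. misses $\operatorname{int}\mathcal T$ and every $U_k$, and it meets $\mathcal T$ with positive probability. Fix such a realization that also satisfies Lemma 7(b) for $\rho_2$. The function

$$\Psi(y,z)=|y-z|-f(z)$$

attains the minimum value $0$ on $V_\infty\times Z_2$, at a pair $(y,z)$. Here $y\in\operatorname{int}\Delta$, $y\ne z$, and $z$ is none of the $a_k'$.

*Step 4: comparing curvatures.* Put $n=(y-z)/|y-z|$ and $p=-n-\nabla f(z)$. These are the two partial gradients of $\Psi$. Take $H_1,H_2$ from (18). The curvature conditions on $V_\infty$ and $Z_2$ are closed, so

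$$A_V:=H_1|_{n^\perp}\notin\operatorname{int}\mathcal A_{\rho_2},\qquad A_Z:=-H_2|_{p^\perp}/|p|\in\mathcal A_{\rho_1}. \tag{20}$$

For $\xi\in p^\perp$, define $B\xi=\xi+(\nabla f(z)\cdot\xi)\,n$. Then $B$ maps $p^\perp$ onto $n^\perp$ and is within $O(\eta)$ of an isometry.

The vector $B\xi-\xi$ is parallel to $n$, so the second derivative of $|y-z|$ in the direction $(B\xi,\xi)$ vanishes. Since $D^2f=2\eta I$, inequality (18) with small $\epsilon$ gives

$$H_1(B\xi,B\xi)+H_2(\xi,\xi)\le-\eta|\xi|^2.$$

Therefore $A_V<|p|\,B^{-T}A_ZB^{-1}$. By (10), the right side belongs to $\mathcal A_{\rho_2}$ once $\eta$ is small in terms of $\rho_2/\rho_1$ and $\Delta$. By Lemma 2, $A_V$ then lies in the interior of $\mathcal A_{\rho_2}$. This contradicts (20) and proves part 3.

It remains to prove part 4 and the bounds on $\rho_c$. Lemma 6(c) gives $\rho_c>0$. Lemma 1 and part 2 show that, for each $\varepsilon$, the set $S_\rho$ contains the interior of $\Delta^\varepsilon$ when $\rho$ is large. Hence $\rho_c<\infty$ and $v(\rho)\to1$.

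For $\rho>\rho_c$, parts 2 and 3 show that $S_\rho$ contains a ball, so $v(\rho)>0$. Lemma 6(a) gives $v(\rho)<1$. The bounds on $|K|/|\Omega|$ follow from parts 2 and 3 and the law of large numbers. Finally, the monotone function $v$ has at most countably many discontinuities. ∎
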